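# Spectral Decomposition of Mixtures without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of splitting a data set into components of small maximum directional variance, with no assumption on the distances between their means or on their weights. Suppose that $n$ points admit a partition into $k$ components, each of variance at most $\sigma^2$ in every direction. For every fixed $\varepsilon>0$, we give a randomized polynomial time algorithm that writes the data as a mixture of $O(\varepsilon^{-2}k\log n)$ components of variance at most $(1+\varepsilon)\sigma^2$. Components may share points fractionally. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor $\log n$ is optimal up to a constant, even if the variance may grow by a small power of $n$. If an $\varepsilon$ fraction of the data may be discarded, then $k$ components suffice, at the cost of a factor $O_\varepsilon(\log k)$ in the variance. Our main tool is an approximation scheme for a non-convex problem: minimizing the spectral norm of the covariance matrix over any polytope of reweightings of the data. With a constant factor in place of $1+\varepsilon$, the first result extends to higher moments of fixed order that have sum-of-squares certificates.

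**Keywords:** mixtures of distributions, spectral methods, directional variance, approximation schemes, hardness of approximation.

## 1 Introduction

Consider a mixture of $k$ distributions in $\mathbb R^d$ with weights $w_i$, means $\mu_i$ and covariance matrices $C_i$. Let $\sigma_i^2=\|C_i\|$ be the maximum directional variance of the $i$-th component, and let

$$\sigma_{\max}=\max_i\sigma_i,\qquad \overline\sigma^2=\sum_i w_i\sigma_i^2 .$$

These two quantities govern what spectral methods can do with the mixture.

Following Dasgupta [2] and Vempala and Wang [3], and alongside Kannan, Salmasian and Vempala [4], Achlioptas and McSherry [1] analyzed spectral projection for general mixtures. They proved that it shortens the distance between two means by at most $\overline\sigma(1/w_i+1/w_j)^{1/2}$, and that this is tight. Concentrated components that are further apart can therefore be classified. Their view of the input as a fixed point set with hidden labels was developed in [5, 6]. Separation of order $\sigma_{\max}/\sqrt{w_{\min}}$ is now known to suffice for approximate clustering under covariance bounds alone [7, 8], and higher moments allow smaller separation [9, 10].

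All these guarantees assume separation. Gaussian mixtures can be learned without it [11], but statistical query algorithms then need complexity $d^{\Omega(k)}$ [12]. For general distributions the labels are not even determined by the data. For example, the $k^2$ points $\sqrt k\,(e_i,e_j)$ can be grouped by $i$ or by $j$, and both groupings have $\sigma_{\max}=1$.

One question remains meaningful on every input. *If the data is a mixture of a few components of small variance, can we find such a mixture?* This is different from minimizing the pooled norm $\|\sum_iw_iC_i\|$, as in Sinop [13]. The pooled norm can be $k$ times smaller than every $\sigma_i^2$.

Finding even one component is a non-convex problem, because its covariance is taken about an unknown mean. When the component holds most of the data, robust mean estimation gives a constant factor approximation; see [14]. For a component of small weight $\alpha$, list decoding [15] locates the mean only to within about $\sigma/\sqrt\alpha$. Bhattacharyya, Kannan and Kumar [18] use subsets of small variance to determine $k$ under separation. Diakonikolas, Kane, Lee and Pittas [8] point out the non-convexity and avoid it by relaxing the spectral norm to a Ky Fan norm. The closest earlier tool we know is the multi-filter of [16, 17]. The version of Diakonikolas, Kane and Kongsgaard [17] ends with $O(1/\alpha^2)$ overlapping weighted sets of variance $O(\sigma^2\log^2(1/\alpha))$.

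We show that the one-component problem has a polynomial time approximation scheme, for every weight and under arbitrary linear side constraints (Theorem 1). The side constraints let us cover the data evenly. As a result, we match both $\sigma_{\max}$ and $\overline\sigma$ of any $k$-component decomposition to within $1+\varepsilon$, using $O(\varepsilon^{-2}k\log n)$ fractional components (Theorem 2). After discarding an $\varepsilon$ fraction of the data, we can use only $k$ components, each of variance $O_\varepsilon(\overline\sigma^2\log k)$ (Theorem 3). Section 3 treats certified higher moments and samples from distributions.

We also prove that, for $\sigma_{\max}$, the number of components in Theorem 2 has the right order. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is a constant $c>0$ such that no polynomial time algorithm can cover all the data with $ck\ln n$ components and come within a factor $n^c$ of the optimal variance (Theorem 7). Thus a constant factor in the number of components takes the achievable ratio from a power of $n$ to $1+\varepsilon$.

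Two limitations should be kept in mind. The running times are polynomials of very large degree. Also, the components we find need not agree with the hidden labels, as the example above shows. They do approximately refine the labels whenever variance alone identifies them (Corollary 1).

## 2 Our Techniques and Results

The input is a list of samples $a_1,\dots,a_n\in\mathbb R^d$. A *part* is a nonzero vector $x\in[0,1]^n$, and its weight is $w(x)=\sum_px_p/n$. After normalization, a part is a distribution on the samples. We write $\mathbf E_x$, $\mu(x)$ and $\sigma(x)^2$ for its expectation, its mean, and the spectral norm of its covariance matrix. We call $\sigma(x)^2$ its *variance*.

A *decomposition* is a list of parts with sum $\mathbf 1$. It is *partial* if the sum is at most $\mathbf 1$. A labeling is a decomposition into $0/1$ vectors. We write $z^{\otimes2}=zz^T$ and use $\circ$ for the entrywise product. If $y\le x$, then

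$$w(y)\,\mathbf E_y(a-\mu(x))^{\otimes2}\preceq w(x)\sigma(x)^2I. \tag{1}$$

In particular, both $w(y)\sigma(y)^2$ and $w(y)\|\mu(y)-\mu(x)\|^2$ are at most $w(x)\sigma(x)^2$.

We describe the algorithms in exact arithmetic. The convex programs they solve are explicit semidefinite programs, and solving these to exponentially small error affects only constants. Variance bounds are given as input. When unknown, they can be tried along a geometric sequence, since every output can be checked.

### 2.1 Finding a Distinguishing Direction

Let $K\subseteq[0,1]^n$ be a polytope given by linear inequalities. The normalized parts of $K$ form a polytope $\widehat K$, which is described by homogenizing these inequalities. Assume that some unknown $u\in\widehat K$, with mean $\mu$, has variance at most $1$.

We will maintain a guess $q$ for $u$. For a real function $f$ on the samples, let

$$\operatorname{gap}(f)=\max_\theta|u(f\ge\theta)-q(f\ge\theta)| .$$

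Suppose that $\psi$ has total variation at most $V$ in each of its arguments. Summation by parts gives, for functions of one and of two arguments respectively,

$$|\mathbf E_u\psi(f)-\mathbf E_q\psi(f)|\le V\operatorname{gap}(f),\qquad |\mathbf E_{u\times u}\psi(f,f')-\mathbf E_{q\times q}\psi(f,f')|\le 2V\operatorname{gap}(f). \tag{2}$$

The following procedure either solves our problem or finds a function of noticeable gap, without knowing $u$. Let $\mathcal M$ be the set of positive semidefinite matrices of trace $1$, and let $\|z\|_M^2=z^TMz$. Fix $\varepsilon\in(0,1]$ and put $B=300/\sqrt\varepsilon$.

**Probe**$(q)$:

1. Maximize $\mathbf E_{q\times q}\min(\|a-a'\|_M^2,B^2)$ over $M\in\mathcal M$. If the value exceeds $10$, go to Step 4 with the maximizer.
2. Find symmetric weights $\omega_{pl}\in[0,1]$ such that
$$\Big\|\sum_{p,l}q_pq_l\,\omega_{pl}(a_p-a_l)^{\otimes2}\Big\|+B^2\sum_{p,l}q_pq_l(1-\omega_{pl})\le10. \tag{3}$$
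Let $G=\{p:\sum_lq_l\omega_{pl}\ge3/4\}$, and let $c$ be the mean of $q$ conditioned on $G$.
3. If some $y\in\widehat K$ has $\|\mathbf E_y(a-c)^{\otimes2}\|\le1+\varepsilon$, halt and output $y$. Otherwise find $M\in\mathcal M$ such that $\mathbf E_y\|a-c\|_M^2>1+\varepsilon$ for all $y\in\widehat K$.
4. Draw $v\sim N(0,M)$ and return $f(a)=v^Ta$.

The weights in Step 2 and the matrix in Step 3 exist by the minimax theorem. For Step 2, note that $\min(r,B^2)$ is the minimum of $\omega r+(1-\omega)B^2$ over $\omega\in[0,1]$. Any output $y$ has variance at most $1+\varepsilon$.

**Lemma 1.** *If **Probe** does not halt, then $\mathbf E\operatorname{gap}(f)\ge1/(4B^2)$.*

*Proof.* We use the fact that a standard normal variable exceeds $1$ in absolute value with probability greater than $0.3$.

Suppose that $M$ comes from Step 1, and let $\psi(r,r')=\min((r-r')^2,B^2)$. On average over $v$, the expectation of $\psi(f,f')$ is at least $0.3\cdot10=3$ under $q\times q$. Under $u\times u$ it is at most $\mathbf E_{u\times u}\|a-a'\|_M^2\le2$. Since $\psi$ has variation $2B^2$, the claim follows from (2).

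Now suppose that $M$ comes from Step 3. By (3) and Markov's inequality, $q(G^c)\le40/B^2\le1/2$. Any $p,p'\in G$ satisfy $\sum_lq_l\omega_{pl}\omega_{p'l}\ge1/2$, and so

$$(a_p-a_{p'})^{\otimes2}\preceq4\sum_lq_l\,\omega_{pl}\omega_{p'l}\big[(a_p-a_l)^{\otimes2}+(a_{p'}-a_l)^{\otimes2}\big]. \tag{4}$$

Let $\Sigma=\sum_{p\in G}q_p(a_p-c)^{\otimes2}$. Summing (4) with weights $q_pq_{p'}$ and using (3) gives $\Sigma\preceq2q(G)\Sigma\preceq80I$.

Let $\psi$ clip its argument to $[-B,B]$, so that $|\psi(r)-r|\le r^2/(4B)$. As $c$ is the mean of $q$ on $G$,

$$|\mathbf E_q\psi(v^T(a-c))|\le B\,q(G^c)+v^T\Sigma v/(4B).$$

The right side has expectation at most $60/B$.

For $u$, write $v^T(a-c)=m+Y$, where $m=v^T(\mu-c)$ and $\mathbf E_uY=0$. Put $m'=\min(|m|,B/2)$. If $m\ge0$, then

$$\psi(m+Y)\ge\psi(m'+Y)\ge m'+Y-Y^2/(2B).$$

The case $m<0$ is symmetric. Hence $|\mathbf E_u\psi(v^T(a-c))|\ge m'-\mathbf E_uY^2/(2B)$.

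Step 3, applied to $y=u$, shows that $\|\mu-c\|_M^2>\varepsilon$. Thus $\mathbf Em'\ge0.3\sqrt\varepsilon=90/B$, while $\mathbf E_uY^2$ is at most $1$ on average over $v$. The two clipped means therefore differ by at least $29/B$ on average. Since $\psi$ has variation $2B$, (2) completes the proof. □

### 2.2 Extracting One Component

A function of large gap has a level set on which $u$ is heavier than $q$. We cannot tell which level set it is, but only $O(1/\varepsilon)$ quantiles need to be considered. So we guess one and move $q$ towards it. The update and its relative entropy analysis are standard in boosting; compare [19]. Branching on one-dimensional projections is the idea behind the multi-filter [16, 17]. Here no sample is ever deleted, so errors do not accumulate along a branch.

**Search**$(\eta,\alpha)$: Start with $q$ uniform, and repeat $R=\lfloor2\eta^{-2}\ln(1/\alpha)\rfloor+1$ times:

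1. Run **Probe**$(q)$. If it returns a function $f$, multiply $f$ by a random sign.
2. Pick $j$ uniformly from $\{0,\dots,\lceil1/\eta\rceil\}$. Let $H$ be the largest set of the form $\{f\ge\theta\}$, possibly empty, with $q(H)\le j\eta$.
3. Multiply $q$ by $e^\eta$ on $H$, and renormalize.

**Lemma 2.** *Suppose that $u_p\le1/(\alpha n)$ for all $p$, and that every call to **Probe** either halts or has $\mathbf E\operatorname{gap}(f)\ge4\eta$. Then **Search** produces an output with probability at least $(\eta^2/2)^R$.*

*Proof.* Consider a round that does not halt. With probability at least $2\eta$ we have $\operatorname{gap}(f)\ge2\eta$. In that case, for one of the two signs, some set $H^*=\{f\ge\theta\}$ has $u(H^*)\ge q(H^*)+2\eta$. With probability at least $\eta/2$ we then pick $j=\lceil q(H^*)/\eta\rceil$. This gives $H\supseteq H^*$ and $u(H)\ge q(H)+\eta$. Call such a round lucky. Its probability is at least $\eta^2/2$, whatever happened earlier.

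By Hoeffding's lemma, a lucky round changes the relative entropy $\mathrm{KL}(u\|q)$ by

$$\ln\mathbf E_qe^{\eta\mathbf 1_H}-\eta u(H)\le\eta q(H)+\eta^2/8-\eta u(H)\le-\eta^2/2 .$$

The relative entropy is nonnegative and starts at no more than $\ln(1/\alpha)$. So the $R$ rounds cannot all be lucky. If each round is either lucky or halts, the procedure must halt. □

**Theorem 1.** *Let $\varepsilon,\alpha\in(0,1]$ and $s>0$. Suppose that the polytope $K\subseteq[0,1]^n$ contains a part $x$ with $\sigma(x)\le s$ and $w(x)\ge\alpha\max_px_p$. A randomized algorithm finds, with high probability, a part $y\in K$ with $\sigma(y)^2\le(1+\varepsilon)s^2$. Its running time is a polynomial in the input size times*

$$(2/\alpha)^{O(\varepsilon^{-2}\log(2/\varepsilon))}.$$

*The condition on $w(x)$ always holds with $\alpha=1/n$.*

*Proof.* Scale so that $s=1$, and let $u$ be $x$ normalized. By Lemma 1, Lemma 2 applies with $\eta=1/(16B^2)$. Repeating **Search** $(2/\eta^2)^R\ln(1/\zeta)$ times reduces the failure probability to $\zeta$. □

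Below we assume that all of our polynomially many calls to this algorithm succeed.

### 2.3 Decomposing the Full Sample Set

Repeatedly removing a part does not work, because what remains of a component may have large variance. Instead we collect overlapping parts that cover all samples almost equally often, and then rescale them. We use Young's method of oblivious rounding [20], in which each step imposes a linear constraint on the next part.

**Theorem 2.** *Fix $\varepsilon\in(0,1]$. Suppose that the samples have a decomposition into $k$ parts with $\sigma_{\max}\le s$ and $\overline\sigma\le\overline s$, where $0<\overline s\le s$. A randomized polynomial time algorithm finds, with high probability, a decomposition into $O(\varepsilon^{-2}k\log n)$ parts with*

$$\sigma_{\max}^2\le(1+\varepsilon)s^2\qquad\text{and}\qquad\overline\sigma^2\le(1+\varepsilon)\overline s^2 .$$

*Proof.* Let $x^1,\dots,x^k$ be the assumed parts, and let $\delta=\varepsilon/20$. Consider the grid of values $\delta\overline s^2(1+\delta)^j$, $j\ge0$, ending at the first one that is at least $s^2$. Round each $\sigma(x^i)^2$ up to a grid value $\nu_i$. Then $\sum_iw(x^i)\nu_i\le U$, where $U=(1+2\delta)\overline s^2$.

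To a part $y$ and a grid value $\nu$ we attach an extra coordinate $y_0=w(y)\nu/U$. We choose $T=\lceil k\delta^{-2}\ln(2n+1)\rceil$ pairs $(y,\nu)$, each with $y_0\le1$ and $\sigma(y)^2\le(1+\delta)\nu$. After $j$ choices, let $\ell_p$ be the sum of their $p$-th coordinates, and define

$$\phi_p^\pm=\frac{(1\pm\delta)^{\ell_p}}{(1\pm\delta/k)^j},\qquad\Phi=\sum_{p=0}^n\phi_p^++\sum_{p=1}^n\phi_p^- .$$

We have $(1\pm\delta)^r\le1\pm\delta r$ for $r\in[0,1]$. So the next pair does not increase $\Phi$ provided that

$$\sum_{p=0}^n\phi_p^+\frac{1+\delta y_p}{1+\delta/k}+\sum_{p=1}^n\phi_p^-\frac{1-\delta y_p}{1-\delta/k}\le\Phi. \tag{5}$$

Averaged over the $k$ pairs $(x^i,\nu_i)$, coordinate $0$ is at most $1/k$ and every other coordinate equals $1/k$. Hence one of these pairs satisfies (5). For fixed $\nu$, the constraints (5) and $y_0\le1$ are linear in $y$. We therefore obtain the next pair by applying Theorem 1, with accuracy $\delta$, for every grid value.

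At the end, $\Phi\le2n+1\le e^{\delta^2T/k}$. Using $\ln(1+\delta)\ge\delta/(1+\delta)$ and $-\ln(1-\delta)\le\delta/(1-\delta)$, we get

$$\ell_p\le(1+\delta)^2T/k\quad(p\ge0),\qquad\ell_p\ge(1-\delta)^2T/k\quad(p\ge1). \tag{6}$$

Replace each chosen $y$ by the part $z$ with $z_p=y_p/\ell_p$. These parts sum to $\mathbf 1$. Let $\kappa=(1+\delta)^2/(1-\delta)^2$. By (1) and (6),

$$\sigma(z)^2\le\kappa\,\sigma(y)^2\le\kappa(1+\delta)^2s^2,\qquad\sum_zw(z)\sigma(z)^2\le\frac{k(1+\delta)U\ell_0}{T(1-\delta)^2}\le\kappa(1+\delta)U .$$

Finally, $\kappa(1+\delta)(1+2\delta)\le1+\varepsilon$. □

Given a labeling, call a part *$\gamma$-pure* if all but a $\gamma$ fraction of its weight carries a single label.

**Corollary 1.** *Suppose that a labeling with $k$ labels has all weights at least $\alpha$ and has $\sigma_{\max}\le s$. Suppose also that every part of weight at least $\alpha$ and variance at most $(1+\varepsilon)s^2$ is $\gamma$-pure. Given $\alpha$, all parts in Theorem 2 can be made $2\gamma$-pure.*

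*Proof.* Add the constraint $w(y)\ge\alpha$ to (5). Each chosen $y$ is then $\gamma$-pure, and passing to $z$ multiplies proportions by at most $\kappa\le2$. □

*Remark:* Separation is one way to meet this hypothesis. Suppose that the means are $4s/\sqrt{\gamma\alpha}$ apart, and let $y$ have weight at least $\alpha$ and variance at most $2s^2$. Ignore each label $i$ that contributes less than a $\gamma w_i$ fraction of $y$; these total at most $\gamma$. By (1), the means of the other pieces $y\circ x^i$ are $2s/\sqrt{\gamma\alpha}$ apart. The means of all the pieces span fewer than $k\le1/\alpha$ affine dimensions, so two random ones have expected squared distance at most $4s^2/\alpha$. Two draws from $y$ thus share a label with probability at least $1-3\gamma$, and $y$ is $3\gamma$-pure.

### 2.4 Using Only $k$ Components

Parts of small variance may cut across the true components, as the two groupings in the introduction do. The next lemma shows that when this happens there is a much heavier part of comparable variance. Its proof is a weighted version of the extremal argument of Komlós and Szemerédi [21] for finding an expander inside a graph.

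**Lemma 3.** *Consider a simple graph on $N\ge2$ vertices. Each vertex $v$ carries a point $c_v$, and each edge $e$ carries a part $z^e$ of weight $w_e\le\tau$. Suppose that $\sum_ez^e\le\mathbf 1$, that $\sum_ew_e\ge\delta$, and that for every $v$,*

$$\sum_{e\ni v}w_e\,\mathbf E_{z^e}(a-c_v)^{\otimes2}\preceq\lambda I .$$

*Then there is a part $y\le\sum_ez^e$ with*

$$w(y)\ge\frac{\delta^2}{144N^2\tau},\qquad\sigma(y)^2\le\frac{72\lambda N(1+\ln N)}{\delta}.$$

*Proof.* Let $\beta=\ln N/(1+\ln N)$. For vertex weights $F\ge0$ and an edge $e=\{v,v'\}$, put $h_e=(1/F_v+1/F_{v'})^{-1}$. This is $0$ if either weight is $0$, and it never exceeds either weight.

Choose $F$ to maximize $Z(F)=\sum_ew_eh_e$ subject to $\sum_vF_v^\beta=1$. Since $\beta<1$, we have $\sum_vF_v\le1$. The constant weights $N^{-1/\beta}\ge1/(3N)$ are feasible, so $Z\ge\delta/(6N)$.

Draw an edge $e$ with probability $w_eh_e/Z$. Given $e$, independently draw an endpoint $v$ with probability $h_e/F_v$ and a sample $a$ from $z^e$. For any function $\varphi$ on the vertices, homogeneity shows that

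$$g(r)=\ln Z\big(F\exp(r\varphi)\big)-\frac1\beta\ln\sum_vF_v^\beta\exp(\beta r\varphi_v)$$

is maximized at $r=0$. There the first two derivatives of $\ln h_e$ are $\mathbf E[\varphi_v\mid e]$ and $-\operatorname{Var}[\varphi_v\mid e]$. The condition $g'(0)=0$, for all $\varphi$, says that $v$ has distribution $F^\beta$. Therefore

$$0\ge g''(0)=\operatorname{Var}\mathbf E[\varphi_v\mid e]-\mathbf E\operatorname{Var}[\varphi_v\mid e]-\beta\operatorname{Var}\varphi_v=(1-\beta)\operatorname{Var}\varphi_v-2\,\mathbf E\operatorname{Var}[\varphi_v\mid e]. \tag{7}$$

Take $\varphi_v=\xi^Tc_v$ for a unit vector $\xi$, and let $D=\mathbf E(\xi^Ta-\varphi_v)^2$. Since $h_e^2/F_v\le F_v$, the hypothesis gives $D\le\lambda/Z$. Conditional independence gives $\mathbf E\operatorname{Var}[\varphi_v\mid e]\le D$. By (7),

$$\operatorname{Var}(\xi^Ta)\le2\operatorname{Var}\varphi_v+2D\le6(1+\ln N)\lambda/Z. \tag{8}$$

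Let $b=2\tau/Z$. An edge with $h_e>b$ joins two of the at most $1/b$ vertices with $F_v>b$. Such edges contribute at most $(\tau/b)\sum_vF_v\le Z/2$ to $Z$. Set

$$y=\sum_{e:\,h_e\le b}(h_e/b)\,z^e .$$

Its weight is at least $Z/(2b)=Z^2/(4\tau)$. Its distribution is that of $a$ conditioned on an event of probability at least $1/2$, which at most doubles the bound (8). Substituting $Z\ge\delta/(6N)$ gives both claims. □

**Theorem 3.** *Let $\varepsilon\in(0,1]$. Suppose that a partial decomposition $x^1,\dots,x^k$ has total weight $W$ and satisfies $\sum_iw(x^i)\sigma(x^i)^2\le s^2$. A randomized algorithm finds, with high probability, a partial decomposition into at most $k$ parts, of total weight at least $W-\varepsilon$, in which every part has variance*

$$O\big(\varepsilon^{-4}\ln(2k)+\varepsilon^{-7}\big)\,s^2 .$$

*Its running time is polynomial in the input size and $1/\varepsilon$.*

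*Proof.* Scale so that $s=1$. Let $\delta=1/\lceil6/\varepsilon\rceil$, and set

$$N=\frac{2k}\delta,\quad\lambda=\frac1{\delta^2k},\quad\tau=\frac{\delta^5}{576k},\quad L=\frac{144(1+\ln N)}{\delta^4},\quad\rho=2\sqrt{\lambda/\tau}=48\delta^{-7/2}.$$

The algorithm keeps a remainder $r$, initially $\mathbf 1$. It has three steps, of which the first two use Theorem 1 with accuracy $1$.

1. Repeatedly subtract from $r$ a *large part* $y\le r$ of weight at least $1/(\delta k)$ and variance at most $2L$, until the search fails.
2. Repeatedly subtract from $r$ an *atom* $y\le r$ of weight exactly $\delta/k$ and variance at most $2/\delta$, until the search fails.
3. Choose $k$ balls of radius $6\rho$ as described below. Assign each atom whose mean is covered to one ball, and merge the atoms of each ball. Output the $k$ heaviest among the merged and the large parts.

There are at most $\delta k$ large parts, of total weight $W_1$ say, and at most $k/\delta$ atoms. If $r$ contains no part of weight $\omega$ and variance at most $V$, then (1) implies

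$$w(r\circ x^i)\le\omega+w(x^i)\sigma(x^i)^2/V. \tag{9}$$

Call $i$ *wide* if $w(x^i)\sigma(x^i)^2>\lambda$. There are at most $\delta^2k$ wide indices. By (9), their pieces $r\circ x^i$ weigh at most $2\delta$ in total after Step 1. Again by (9), all the pieces $r\circ x^i$ weigh at most $2\delta$ in total after Step 2.

Now consider the nonzero pieces $y\circ x^i$, where $y$ is an atom and $i$ is not wide. Call such a piece *thin* if its weight is at most $\tau$. The thin pieces are the edges of a bipartite graph on atoms and indices, which we pad with isolated vertices to have $N$ vertices. By (1), the matrix hypothesis of Lemma 3 holds when each vertex carries the mean of its own part. If the thin pieces weighed $\delta$ or more, the lemma would give a part of weight at least $1/(\delta k)$ and variance at most $L$ inside the remainder of Step 1. No such part exists.

The pieces that are not thin therefore weigh at least $W-W_1-5\delta$. For each of them, (1) gives $\|\mu(y)-\mu(x^i)\|\le\rho$. So $k$ balls of radius $2\rho$, centered at means of atoms, cover the means of atoms of at least this total weight. The greedy algorithm of Charikar, Khuller, Mount and Narasimhan [22] finds $k$ balls of three times the radius that cover at least as many points. These are the balls of Step 3.

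Each merged part has variance at most $2/\delta+36\rho^2$. There are at most $(1+\delta)k$ parts in all, so keeping the $k$ heaviest loses weight at most $\delta$. □

The weight $W$ may be small, so the theorem tolerates any fraction of outliers.

## 3 Results for Concentrated, Log-Concave, and Heavy-Tailed Mixtures

When the hidden components are concentrated, we would like the parts we find to be concentrated too. As in [9, 10], we measure concentration by moments that have sum-of-squares certificates.

Fix $t=2m$ with $m$ odd. Let $\mathcal M_t$ be the set of linear functionals $M$ on forms of degree $t$ in $v\in\mathbb R^d$ that are nonnegative on squares and have $M(\|v\|^t)=1$. This is a compact set with a semidefinite description of size $d^{O(t)}$. Define

$$\|z\|_M=\big(M((v^Tz)^t)\big)^{1/t},\qquad\sigma_t(x)^t=\min_c\max_{M\in\mathcal M_t}\mathbf E_x\|a-c\|_M^t .$$

Then $\sigma_2=\sigma$, and $\sigma_t(x)^t$ bounds the $t$-th moment of $x$ about the optimal center in every direction.

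Every nonnegative binary form is a sum of squares. So any inequality between binary forms of degree $t$ remains valid under $M$ when linear forms in $v$ are substituted for the two variables. For instance, $(X+Y)^t\le\theta^{1-t}X^t+(1-\theta)^{1-t}Y^t$, optimized over $\theta\in(0,1)$, shows that $\|\cdot\|_M$ is a seminorm. We will also use

$$2^{-t}(X-Y)^t\le(X^m-Y^m)^2\le\theta(X^t+Y^t)+C_{t,\theta}(X-Y)^t. \tag{10}$$

The first inequality holds because $m$ is odd. The second holds for every $\theta>0$ and a suitable $C_{t,\theta}$, by compactness of the unit circle. These are the usual estimates for the Mazur map.

**Theorem 4.** *Fix $t\equiv2\pmod 4$. Suppose that the samples have a decomposition into $k$ parts, each with $\sigma_t\le s$. A randomized polynomial time algorithm finds, with high probability, a decomposition into $O(k\log n)$ parts, each with $\sigma_t\le C_ts$. The constant $C_t$ depends only on $t$.*

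*Proof.* Let $s=1$, and let $u\in\widehat K$ have $\sigma_t(u)\le1$, with optimal center $\mu$. We give a version of **Probe** that either outputs $y\in\widehat K$ with $\sigma_t(y)\le5B$ or has $\mathbf E\operatorname{gap}(f)\ge\gamma/2$. Here $\gamma=10^{-4}$, and $B\ge2400$ depends only on $t$. Note that $u(\|a-\mu\|_M>100)\le\gamma$ for every $M$.

First maximize $\mathbf E_{q\times q}\min(\|a-a'\|_M^t,B^t)$ over $M\in\mathcal M_t$.

*Case 1: the value is at most $B^t/8$.* Define $\omega$, $G$ and $c$ as before, using the minimax theorem. Then $q(G)\ge1/2$. The argument of (4) shows that for every $M$, two independent draws from $q$ conditioned on $G$ satisfy $\mathbf E\|a-a'\|_M^t\le(2B)^t$. By the inequalities of Jensen and Markov, $q(\|a-c\|_M\le4B)\ge3/8$.

If some $y\in\widehat K$ has $\max_M\mathbf E_y\|a-c\|_M^t\le(5B)^t$, output it. Otherwise the minimax theorem gives one $M$ for which this bound fails for all $y\in\widehat K$. Taking $y=u$ shows that $\|\mu-c\|_M>5B-1$. Hence $u(\|a-c\|_M\le4B)\le\gamma$, and we return $f(a)=\|a-c\|_M$.

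*Case 2: the value exceeds $B^t/8$.* For the maximizer $M$, a pair drawn from $q\times q$ has $\|a-a'\|_M\ge B/4$ with probability at least $1/16$. Draw a sample $b$ from $q$. Return one of two functions, with equal probability. The first is $f_1(a)=\|a-b\|_M$. The second, $f_2$, is a centered Gaussian process with covariance

$$\mathbf E f_2(a)f_2(a')=M\big((v^T(a-b))^m(v^T(a'-b))^m\big).$$

We assume that $\mathbf E\operatorname{gap}(f_1)\le\gamma$ and show that $\mathbf E\operatorname{gap}(f_2)\ge\gamma$.

Under $u$, the value of $f_1$ is within $100$ of $\|b-\mu\|_M$ with probability at least $1-\gamma$. By (2), independent $a,b\sim q$ therefore satisfy $\big|\|a-b\|_M-\|b-\mu\|_M\big|\le100$ with probability at least $1-3\gamma$. Apply this to the ordered pairs $(a,b)$, $(b,a)$ and $(a',a)$. With probability at least $1-9\gamma$, the distance $\|a-a'\|_M$ is within $300$ of $\|b-\mu\|_M$.

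Let $\rho=\max(\|b-\mu\|_M,B/4)$. It follows that $\|a-a'\|_M\ge\rho/2$ with probability at least $1/16-9\gamma>1/20$. By the first inequality in (10), the event

$$|f_2(a)-f_2(a')|\ge(\rho/4)^m \tag{11}$$

has probability at least $0.3/20=0.015$ when $a,a'\sim q$.

When $a,a'\sim u$, the second inequality in (10) bounds the mean square of the left side of (11), given $b$, by $2\theta(2\rho)^t+2^tC_{t,\theta}$. Choose $\theta=8^{-t}/800$, and then choose $B$ large enough that this bound is at most $(\rho/4)^t/200$. Then (11) has probability at most $0.005$. By (2), $\mathbf E\operatorname{gap}(f_2)\ge0.01/4\ge\gamma$.

Lemma 2 now gives Theorem 1 for $\sigma_t$, with approximation factor $5B$. Repeat the proof of Theorem 2 with $\delta=1/20$, omitting the grid and coordinate $0$. By (6), the final rescaling multiplies $\sigma_t^t$ by at most $\kappa\le2$. □

### 3.1 Samples from Distributions

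From here on the samples are independent draws from a mixture of $k$ distributions, and $w_i$, $\sigma_i$ refer to that mixture. No separation is assumed. A distribution is *$s$-subgaussian* if its centered one-dimensional projections have $L_j$ norm at most $s\sqrt j$ for all $j\ge1$.

**Theorem 5.** *Fix $\varepsilon\in(0,1]$ and $t\equiv2\pmod4$. Each of the following can be achieved in polynomial time with probability at least $0.9$.*

1. *Suppose that the components are log-concave, for example Gaussian, with $\sigma_{\max}\le s$, and that $n\ge C_\varepsilon(d+\ln^2(2k))/w_{\min}$. Then we find a decomposition of the sample into $O(\varepsilon^{-2}k\log n)$ parts of variance at most $(1+\varepsilon)s^2$.*
2. *Suppose that the components are $s$-subgaussian, and that $n\ge C_tkd^t/w_{\min}$. Then we find a decomposition of the sample into $O(k\log n)$ parts with $\sigma_t\le C_ts$.*

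*Proof.* By the Chernoff bound, with probability at least $0.99$ every component receives at least $nw_{\min}/2$ samples. Condition on the labels.

For the first claim we use [23]. Given at least $C(\varepsilon)d'$ samples from an isotropic log-concave distribution in $\mathbb R^{d'}$, their second moment matrix is within $\varepsilon/3$ of $I$ with probability at least $1-e^{-c\sqrt{d'}}$. Put each component in isotropic position, and append Gaussian coordinates so that $d'=d+O(\ln^2(2k))$ permits a union bound. Then apply Theorem 2 with accuracy $\varepsilon/3$.

For the second claim we use [24]. For an $s$-subgaussian distribution with mean $\mu$, the form $(Cs\sqrt t)^t\|v\|^t-\mathbf E(v^T(a-\mu))^t$ is a sum of squares. With $n'$ samples, the empirical $t$-th moment tensor about $\mu$ has expected squared Frobenius error at most $(2ts^2d)^t/n'$. By Markov's inequality, all $k$ errors are at most $s^t$ with probability at least $0.99$. Each $M\in\mathcal M_t$ acts on the error through a positive semidefinite matrix of trace $1$, so it takes a value of at most $s^t$ there. Now apply Theorem 4. □

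With a moderate number of samples, Theorem 3 gives ordinary disjoint clusters, for any weights and any tails.

**Theorem 6.** *Consider any mixture of $k$ distributions with $\overline\sigma\le s$, and let $n\ge C\varepsilon^{-3}dk\ln(2dk)$, where $\varepsilon\in(0,1]$. In polynomial time, with probability at least $0.9$, we find at most $k$ disjoint sets that together contain at least $(1-\varepsilon)n$ samples. Each set has variance $O(\varepsilon^{-4}\ln(2k)+\varepsilon^{-7})s^2$.*

*Proof.* Let $\delta=\varepsilon/7$. Suppose that each of $n$ independent trials yields either a point or nothing. Suppose also that the expected counting measure of the points is $nw$ times a distribution with mean $\mu$ and variance at most $\Lambda$, where $w\ge\delta/k$.

Keep the points with $\|a-\mu\|^2\le d\Lambda/\delta$. Their expected number is at least $(1-\delta)nw$. By the scalar and matrix Chernoff bounds [25], at least $(1-2\delta)nw$ points are kept and they satisfy $\sum(a-\mu)^{\otimes2}\preceq2nw\Lambda I$, except with probability at most

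$$(d+1)\exp\big(-\delta^2nw/(3d)\big)\le1/(100k).$$

Apply this first to each component of weight at least $\delta/k$. It shows that the sample has a partial decomposition of weight at least $1-3\delta$ with $\sum_iw(x^i)\sigma(x^i)^2\le2s^2$. Run Theorem 3 with accuracy $\delta$, and drop the parts of weight below $\delta/k$. Weight at least $1-5\delta$ remains.

Now assign each sample $p$, independently, to at most one part, choosing $y$ with probability $y_p$. Apply the same trimming to each part. This multiplies its variance bound by at most $4$, and leaves at least $(1-7\delta)n$ samples in all. □

## 4 Lower Bounds

We now show that the factor $\log n$ in Theorem 2 is needed, even for a very poor approximation of $\sigma_{\max}$.

**Theorem 7.** *There is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm, given $n$ samples and $k$, distinguishes between the following cases.*

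1. *Some labeling with $k$ labels has $\sigma_{\max}\le1$.*
2. *Every decomposition into at most $ck\ln n$ parts has $\sigma_{\max}^2>n^c$.*

*Proof.* We reduce from Set Cover. There is a constant $c_0>0$ for which the following is NP-hard [26, 27]: given $m$ sets on $m$ elements and an integer $\ell\le m$, distinguish systems that have a cover of size $\ell$ from those with no cover of size at most $c_0\ell\ln m$. By duplicating sets and elements, we may assume that $m$ is a large power of $2$ and that every element lies in at least two sets. Put $g=(c_0/8)\ln m$ and $Z=m^{22}$.

*Requests.* A *slot* is a pair $(j,h)\in[m]\times[m^5]$, viewed as a copy of set $j$. To draw a *request*, pick a uniform element and independent uniform $h_1,\dots,h_m\in[m^5]$. The request consists of the slots $(j,h_j)$ for which set $j$ contains the element. Draw $m^{11}$ independent requests. By the Chernoff and union bounds, the following hold with probability $1-o(1)$.

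- (a) Any two slots lie together in at most $2m$ requests.
- (b) If a set of slots misses a random request with probability at least $1/(2m)$, then it misses at least a $1/(4m)$ fraction of the drawn requests.

*The samples.* Points have two blocks of coordinates. For a set $S$ of slots and $z\in[Z]$, let $[S,z]$ be $m^4$ times the concatenation of the indicator vector of $S$ and the binary digits of $z-1$. These vectors form the first block, whose dimension is at most $2m^6$. The second block is $\mathbb R^Z$. We place mass as follows.

- A *facility* is a pair consisting of a slot $\chi$ and an index $z\in[Z]$. Its *core* has mass $1/Z$ at each of the points $([\{\chi\},z],\sqrt Ze_b)$, $b\in[Z]$.
- For each $b\in[Z]$ there is a *sink* of mass $2m^{20}$ at $([\emptyset,b],\sqrt Ze_b)$.
- For each request $S$ and each $z\in[Z]$ there is a *client* of mass $m^{-10}/2$ at $([S,z],0)$. It is *served* by the facilities $(\chi,z)$ with $\chi\in S$.

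We represent one unit of mass by $2Z$ samples. All multiplicities are then integers, and $n\le6m^{64}$. Let $k=Z(\ell m^5+1)$.

*A small cover gives Case 1.* Open all facilities that come from the $\ell$ sets of the cover. Give each its own core, and give each client to one open facility that serves it.

Consider such a cluster, and its unnormalized second moment about the point $([\{\chi\},z],0)$. The core contributes the identity matrix in the second block. The clients contribute a matrix in the first block with nonnegative entries. By (a), its row sums are at most $(m^{-10}/2)\cdot m^8\cdot2m\cdot m=1$. The cluster has mass at least $1$, so its variance is at most $1$.

Give each remaining core point to the sink with the same second block. A sink receives mass at most $m^6$, at squared distance at most $2m^{14}$. Its cluster also has variance at most $1$.

*No small cover gives Case 2.* Suppose that there is a decomposition into at most $gk$ parts of variance at most $m$. Two independent draws from a part have expected squared distance at most $4m^7$ in the first block. Distinct first blocks are at squared distance at least $m^8$. So in each part a single first block, its *mode*, carries at least half of the mass. By the Cauchy–Schwarz inequality, a random variable $Y$ that equals $Y_0$ with probability at least $1/2$ satisfies

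$$\mathbf E(Y-Y_0)^2\le2\operatorname{Var}Y. \tag{12}$$

Call a facility *open* if its first block is the mode of some part. At most $gk\le2g\ell m^5Z$ facilities are open. Hence at least half of the indices $z$ have at most $4g\ell m^5$ open slots.

Fix such a $z$, and draw $h_1,\dots,h_m$. With probability at least $1/2$, at most $8g\ell$ of the slots $(j,h_j)$ are open, and then the corresponding sets miss some element. So the open slots miss a random request with probability at least $1/(2m)$. By (b), the clients with index $z$ that no open facility serves have mass at least $1/8$. In all, unserved clients have mass at least $Z/16$.

We now bound how much of this mass the parts can hold.

- *The mode belongs to a facility.* The parts with a given such mode have total mass at most $2$. A client that this facility does not serve differs from the mode by $m^4$ in one of $1+\log_2Z$ fixed coordinates, namely the facility's slot or one of the digits. By (12), such clients form at most a $2(1+\log_2Z)/m^7$ fraction of each part. Summing over the $m^6Z$ facilities gives $o(Z)$.
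- *The mode belongs to a client.* Every request has at least two slots. By (a), the mode has mass at most $m^{-9}$. These parts have total mass at most $2gkm^{-9}=o(Z)$.
- *The mode belongs to sink $b$.* These parts have total mass at most $4m^{20}$. Every client differs from the sink by $\sqrt Z$ in direction $e_b$. By (12), clients form at most a $2m/Z$ fraction of each part. Summing over $b$ gives at most $8m^{21}=o(Z)$.

The total is less than $Z/16$, which is a contradiction. Finally, choose $c$ small enough that $n^c\le m$ and $c\ln n\le g$. □

*Remark:* In particular, with $k$ parts and no discarded samples, $\sigma_{\max}^2$ is hard to approximate within $n^c$. So the discarded fraction in Theorem 3 cannot be taken to be zero.

*Remark:* Theorem 7 concerns $\sigma_{\max}$. We have not proved a corresponding lower bound for $\overline\sigma$ alone. We also do not know whether the factor $\log k$ in Theorem 3 is necessary.
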